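# THE PRICE OF DE-BIASING: EXACT LIMITS FOR DATA-FREE QUANTIZATION OF DEEP RANDOM DENOISERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion sampler calls its denoiser many times, so quantization noise averages out while quantization bias persists. Stochastic rounding removes the bias of a linear layer, but not that of a nonlinear network. We determine the cost of removing it in wide residual MLPs with Gaussian weights, whose block inputs are limited to $R$ bits per coordinate. Over all data-free schemes in which each block sees only its own weights, the least mean square error compatible with vanishing bias is exactly $\mathbb E(1-4^{-R})^{-N}-1$. Here $N$ is the total progeny of a branching process built from the Hermite coefficients of the activations. For GELU, this cost is finite above a critical bit-width and infinite below it. For ReLU and SiLU, it is infinite at every bit-width. When one rule is applied with fresh randomness at $T$ points of a reference trajectory, the same quantity is the limit of $T$ times the best accumulated squared error. For ReLU on a smoothly moving trajectory, that error is of order $(\log T)^{-2}$.

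## 1 INTRODUCTION

Low-precision arithmetic makes diffusion models cheaper, but it changes the generated image. The paper *De-biasing Diffusion* (hereafter DBD) argues that this change is driven by the bias of the quantized denoiser, since fresh zero-mean errors cancel over the sampling steps. Its experiments on SDXL and Flux support this view.

The accompanying analysis supposes that the whole network can be made unbiased while its mean square error (MSE) grows by a finite factor $\alpha$. As the authors point out, stochastic rounding does not achieve this exactly, because nonlinearities turn variance back into bias. This leaves the underlying question open. Can a deep nonlinear network be made unbiased at a fixed precision, at what cost, and how much precision can additional steps replace?

We answer this question for wide random residual networks, optimizing over every block-local, data-free scheme. A scheme may use arbitrary vector quantizers, change the computation inside each block, and keep unlimited high-precision memory during a forward pass.

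The central result, Theorem 1, is the exact minimal cost of de-biasing at any depth. Theorem 2 converts it into a trade-off between bits and steps, for schemes that carry no state between steps. The main difficulty is the lower bound, which must hold for arbitrary encoders and decoders through many nonlinear blocks. We obtain it by testing the output against auxiliary networks that have the same weights but different activations.

## 2 RELATED WORKS

Stochastic rounding was brought to deep learning by Gupta et al. (2015). Beuzeville et al. (2026) prove that a stochastically rounded ReLU network is exact in expectation when rounding cannot change the sign of any pre-activation. We study fixed precision and growing width, where signs do change. Blumenfeld et al. (2019) derive a mean-field trade-off between quantization and depth for specific quantized activations. Soltanalian (2026) characterizes the error floor of repeated low-bit residual steps drawn from a declared library, and Sanyal & Chinchali (2026) study how to divide a compute budget between diffusion steps and precision.

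Information-theoretic limits are well developed for linear and bilinear maps. Examples are unbiased mean estimation (Vargaftik et al., 2022), matrix multiplication (Ordentlich & Polyanskiy, 2024), and linear computation over trees of rate-limited links (Yang et al., 2016). We know of no earlier exact result for unbiased quantization of a deep nonlinear network.

Several of our tools come from elsewhere. The kernel recursion for random networks is due to Daniely et al. (2016) and Poole et al. (2016). Its reading as a branching process is due to Liang & Tran-Bach (2020), who use the size of the last generation; our formula involves the total progeny. Unbiased estimation of a nonlinear function of a Gaussian mean, and its link to entire functions, goes back at least to Stefanski (1989). Extrapolation to zero noise is used in statistics (Cook & Stefanski, 1994) and quantum error mitigation (Temme et al., 2017), where cost lower bounds are known for a given noise channel (Tsubouchi et al., 2022). Here the channel is optimized as well. Random spherical codes are classical (Shannon, 1959), and the use of conditionally independent replicas comes from spin glass theory.

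## 3 PRELIMINARIES

### 3.1 RANDOM DENOISERS

Inner products of network vectors are normalized by the number of entries, so $\langle u,v\rangle=\frac1n\sum_i u_iv_i$ in $\mathbb R^n$. Unit vectors refer to the corresponding norm $\|\cdot\|$, while $|\cdot|_2$ is the Euclidean norm. We write $\hat u=u/\|u\|$, with $\hat 0$ any fixed unit vector. The orthonormal Hermite polynomials are $\mathrm{He}_j$.

**Assumption 1 (network).** The depth $L$ is fixed. The width $n$ and hidden width $m=m(n)$ tend to infinity, at any relative speed. Block $\ell$ has weights $\theta_\ell=(W_\ell,V_\ell)\in\mathbb R^{m\times n}\times\mathbb R^{n\times m}$, with independent $\mathcal N(0,1/n)$ and $\mathcal N(0,1/m)$ entries respectively. With $F_\ell[\psi](u)=V_\ell\,\psi(W_\ell\hat u)$, the network is

$$h_0=x,\qquad h_\ell=\beta_\ell h_{\ell-1}+F_\ell[\varphi_\ell](h_{\ell-1}),\qquad f(x)=h_L. \tag{1}$$

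The input $x\sim\mathcal N(0,I_n)$ is independent of the weights. Each activation $\varphi_\ell=\sum_j a_{\ell j}\mathrm{He}_j$ is nonconstant. With $K_\ell(y)=\sum_j a_{\ell j}^2y^j$, we normalize $\beta_\ell^2+K_\ell(1)=1$.

This is a stack of pre-normalized MLP blocks, with skip connections when $\beta_\ell\ne0$.

### 3.2 NETWORK QUANTIZATION

**Assumption 2 (block-local, data-free schemes).** A host holds $x$, and block $\ell$ holds only $\theta_\ell$. All parties know the architecture and share a seed $U$ independent of $(x,\theta)$. For $\ell=1,\dots,L$:

1. The host sends a function $M_\ell$ of $(x,U,S_1,\dots,S_{\ell-1})$, taking at most $2^{nR_\ell+o(n)}$ values, where $0<R_\ell<\infty$.
2. The block replies with a function $S_\ell$ of $(M_\ell,U,\theta_\ell)$, taking at most $2^{nC}$ values.

The host then outputs a square-integrable function $Y\in\mathbb R^n$ of $(x,U,S_1,\dots,S_L)$. A *scheme* is a sequence of such rules indexed by $n$. It may choose the constant $C$ as large as it likes.

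Thus block inputs have low precision, while block outputs and the residual stream may have high precision. Round-to-nearest, stochastic rounding, random rotations and per-tensor scaling are all included. A block may also round its own weights and hidden activations, so the lower bounds cover the stochastic weights of DBD.

### 3.3 ERROR MEASUREMENTS

Following DBD, the MSE and squared bias are

$$r^2=\limsup_n\mathbb E\|Y-f(x)\|^2,\qquad \mu^2=\limsup_n\mathbb E\big\|\mathbb E[Y\mid x,\theta]-f(x)\big\|^2 .$$

Only the seed is averaged inside the bias, because a sampler reuses its weights.

**Assumption 3 (reference trajectory).** The inputs $x_1,\dots,x_T$ are centered, jointly Gaussian and independent of $\theta$, with $\mathbb E\,x_tx_{t'}^\top=c(t/T,t'/T)I_n$. Here $c:[0,1]^2\to[0,1]$ is a continuous correlation kernel. One scheme, which may depend on $T$ and $c$, is applied at every step with independent seeds.

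We call the trajectory *frozen* if $c\equiv1$, and *smoothly moving* if $1-c(t,t')\asymp(t-t')^2$. The accumulated error is

$$D_T=\limsup_n\mathbb E\Big\|\frac1T\sum_{t=1}^T\big(Y(x_t;U_t)-f(x_t)\big)\Big\|^2,$$

and $D_T^*$ is its infimum over schemes. The trajectory will enter only through

$$\Gamma_j=T^{-2}\sum_{t,t'}c(t/T,t'/T)^j\in[1/T,1],\qquad 0^0=1 .$$

## 4 THE COST OF REMOVING QUANTIZATION BIAS

Start one particle at level $L$. Particles at a level $\ell\ge1$ act independently. With probability $\beta_\ell^2$, a particle moves to level $\ell-1$. With probability $a_{\ell j}^2$, it *branches*: it is replaced by $j\ge0$ children at level $\ell-1$.

Let $\nu_\ell$ count the children created by branchings at level $\ell$, and let $Z=\nu_0$ count the particles reaching level $0$. Define

$$s(R)=\frac1{1-4^{-R}},\qquad s_\ell=s(R_\ell),\qquad N=\sum_{\ell=1}^L\nu_\ell,\qquad \Lambda=\prod_{\ell=1}^Ls_\ell^{\nu_\ell}.$$

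Both $Z$ and the number $N_{\rm br}$ of branchings are at most $N+1$. Conditioning on the first move gives $\mathbb E\Lambda=v_L$, where

$$v_0=1,\qquad v_\ell=\beta_\ell^2v_{\ell-1}+K_\ell(s_\ell v_{\ell-1}). \tag{2}$$

### 4.1 QUANTIZATION MSE AND BIAS

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\inf r^2=1-\mathbb E\Lambda^{-1},\qquad\quad \lim_{\varepsilon\downarrow0}\ \inf_{\mu\le\varepsilon}r^2=\mathbb E\Lambda-1\in(0,\infty].$$

*If $\mathbb E\Lambda^{1+\delta}<\infty$ for some $\delta>0$, the second value is approached by schemes with $\mu=0$.*

Comparing the best de-biased scheme with the best unrestricted one, the factor $\alpha$ of DBD is therefore $(\mathbb E\Lambda-1)/(1-\mathbb E\Lambda^{-1})$. When $\mathbb E\Lambda=\infty$, no scheme has both zero bias and finite MSE.

Both optima are approached by Algorithm 1. For a cutoff $k\le\infty$, put

$$\varphi_\ell^{[y]}=\sum_{j\le k}a_{\ell j}y^j\,\mathrm{He}_j,\qquad K^k_\ell(y)=\sum_{j\le k}a_{\ell j}^2y^j.$$

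We always take $k$ large enough that these functions are nonconstant. Let $\mathcal Q_R(u)$ be the point nearest to $\hat u$ among $\lfloor2^{nR}\rfloor$ independent uniform unit vectors. Each use of $\mathcal Q$ draws a fresh codebook from the seed.

---

**Algorithm 1** Quantized forward pass with corrected activations

**Require:** $z=(z_0,\dots,z_L)\in(0,\infty)^{L+1}$, a cutoff $k$, a reply rate $C$.

Set $y_0=z_0x$ and $w_0=z_0^2$. For $\ell=1,\dots,L$:

1. Set $\psi=\varphi_\ell^{[z_\ell\sqrt{s_\ell w_{\ell-1}}]}$ and $\kappa=s(C)K^k_\ell(s_\ell z_\ell^2w_{\ell-1})$.
2. The host sends $u=\mathcal Q_{R_\ell}(y_{\ell-1})$.
3. The block returns $u'=\mathcal Q_C(F_\ell[\psi](u))$.
4. Set $y_\ell=\beta_\ell y_{\ell-1}+\sqrt\kappa\,u'$ and $w_\ell=\beta_\ell^2w_{\ell-1}+\kappa$.

**Return** $Y^z=y_L$.

---

The choice $z\equiv1$ deconvolves each activation by all the noise accumulated so far, which removes the bias. The choice $z_0=1$, $z_\ell=1/s_\ell$ smooths the activations and minimizes the MSE.

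### 4.2 THE EFFECT OF THE NUMBER OF STEPS

Define

$$\underline D_T=\mathbb E\Big[\Big(\frac1{\Gamma_Z}+\frac T{\Lambda-1}\Big)^{-1}\Big],$$

where the integrand is zero when $\Lambda=1$.

**Theorem 2.** *Under Assumptions 1–3:*

*(a) $D_T^*\ge\underline D_T$, with equality if $T=1$ or $L=1$.*

*(b) $D^*_T\le(\mathbb E\Lambda-1)/T$, and $\lim_{T\to\infty}TD_T^*=\mathbb E\Lambda-1$, whether finite or infinite.*

*(c) For $T\ge2$,*

$$\tfrac13\,\mathbb E[\Gamma_Z;\Lambda>T]\ \le\ \underline D_T\ \le\ D_T^*\ \le\ \mathbb E[\Gamma_Z;\Lambda>T^{1/64}]+10\,T^{-1/6}.$$

*In particular, with three more bits per coordinate in every block, the optimal error is at most $3\underline D_T+10T^{-1/6}$.*

The constants in (c) do not depend on the depth, activations or rates.

### 4.3 THE DIFFUSION PROCESS

The unbiased scheme also works when its errors are fed back into the sampler. Fix a latent dimension $d$ and put $e(X,t)=(X,t,1)/|(X,t,1)|_2$. As in DBD, the first and last layers are not quantized. They are independent matrices $W_{\rm in}\in\mathbb R^{n\times(d+2)}$ and $V_{\rm out}\in\mathbb R^{d\times n}$, with $\mathcal N(0,1)$ and $\mathcal N(0,1/n)$ entries. From a common fixed starting point, run

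$$X_{t+1}=X_t+\tfrac1TV_{\rm out}\,f\big(W_{\rm in}e(X_t,\tfrac tT)\big),\qquad X^q_{t+1}=X^q_t+\tfrac1TV_{\rm out}\,Y\big(W_{\rm in}e(X^q_t,\tfrac tT);U_t\big).$$

**Theorem 3.** *Under Assumptions 1 and 2, suppose that some activation is not a polynomial and that $\mathbb E\Lambda^{1+\delta}<\infty$ for some $\delta>0$. For every $\sigma^2>\mathbb E\Lambda-1$ there is a scheme such that, for each $T$, the pair of trajectories converges in law as $n\to\infty$. The limit satisfies*

$$\mathbb E\max_{t\le T}|X_t^q-X_t|_2^2\le A\sigma^2/T,$$

*where $A$ depends only on $d$ and the unquantized architecture.*

In the wide limit, a fixed precision therefore suffices to approach the same sample as the full-precision model.

## 5 ACTIVATIONS AND DEPTH

In this section Assumptions 1–3 hold and all rates equal $R$. Define the *critical bit-width*

$$R_c=\inf\{R>0:\ \mathbb E\,s(R)^N<\infty\}.$$

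For $R>R_c$, unbiased schemes with finite MSE exist and $D_T^*\asymp1/T$. For $R<R_c$, none exists and $TD_T^*\to\infty$.

**Corollary 1.**

*(a) $R_c<\infty$ if and only if every $K_\ell$ has radius of convergence greater than one. In that case, $D_T^*$ decays at least polynomially in $T$ for every $R>0$. If any block uses ReLU, SiLU or tanh, then $R_c=\infty$.*

*(b) If every $\varphi_\ell(y)$ is a multiple of $\mathrm{GELU}(\gamma y)=\gamma y\Phi(\gamma y)$, where $\gamma>0$ and $\Phi$ is the normal distribution function, then $0<R_c<\infty$. For one block, $R_c=\frac12\log_2(1+\gamma^2)$.*

*(c) If every $\varphi_\ell$ is a multiple of ReLU, then for fixed $L$ and $R$,*

$$D_T^*\asymp(\log T)^{-3/2}\ \text{ on a frozen trajectory},\qquad D_T^*\asymp(\log T)^{-2}\ \text{ on a smoothly moving one}.$$

### 5.1 DEEP NETWORKS

Suppose all blocks share the same $\beta$ and $K$, and that $K$ has a finite radius of convergence $\varrho>1$, as for GELU. The slope $\chi=\beta^2+K'(1)$ separates the ordered phase $\chi<1$ from the chaotic phase $\chi>1$ (Poole et al., 2016). The width limit is always taken first.

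**Corollary 2.** *For such blocks:*

*(a) As $L\to\infty$,*

$$R_c=\begin{cases}O(1),&\chi<1,\\ \log_2L+O(1),&\chi=1,\\ \frac L2\log_2\chi+O(1),&\chi>1.\end{cases}$$

*If the branch kernel is instead $K/L$, with $\beta^2=1-K(1)/L$, then $R_c=O(1)$.*

*(b) Let $\chi>1$, let the trajectory be frozen, and fix a sufficiently small $\delta>0$. Uniformly in $L$ and $T$,*

$$\inf\{R:D_T^*\le\delta\}=\max\Big\{0,\ \frac L2\log_2\chi-\frac12\log_2\ln(T+1)\Big\}+O(1).$$

Averaging independent errors suggests that $T$ steps should replace $\frac12\log_2T$ bits. In the setting of (b), they replace at most $\frac12\log_2\ln(T+1)+O(1)$.

## 6 CONCLUSION

For wide random residual MLPs and block-local schemes, the cost of de-biasing is given by the scalar recursion (2). When it is finite, correcting the activations gives the optimal $1/T$ error, including its constant. When it is infinite, no rounding rule in the model attains that rate. The activation can decide between these cases: GELU and SiLU have similar graphs, yet only GELU admits de-biasing with finite MSE at a fixed precision.

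## A TWO CONCENTRATION FACTS

Throughout, $o_P(1)$ denotes convergence to zero in probability as $n\to\infty$.

**Lemma 1.** *Let $\psi=\sum b_j\mathrm{He}_j$ and $\psi'=\sum b'_j\mathrm{He}_j$ have square-summable coefficients. Let $(u,u',y)$ be independent of a block's weights $(W,V)$, with $\|y\|=O_P(1)$. For $\xi=\psi(W\hat u)$ and $\xi'=\psi'(W\hat u')$,*

$$\langle\xi,\xi'\rangle=\sum_jb_jb_j'\langle\hat u,\hat u'\rangle^j+o_P(1),\qquad \langle V\xi,V\xi'\rangle=\langle\xi,\xi'\rangle+o_P(1),\qquad\langle V\xi,y\rangle=o_P(1).$$

*Moreover, $\|\xi\|^2$ and $\|V\xi\|^2$ are uniformly integrable.*

*Proof.* Given $u,u'$, the rows of $W$ give independent standard Gaussian pairs with correlation $\langle\hat u,\hat u'\rangle$. Mehler's formula gives the mean of $\langle\xi,\xi'\rangle$. For polynomials, its variance is $O(1/m)$ uniformly in the correlation. The general case follows by $L^2$ approximation.

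Given $\xi,\xi',y$, the coordinates of $(V\xi,V\xi')$ are independent centered Gaussian pairs whose covariance is the Gram matrix of $\xi,\xi'$. This gives the other two limits. Finally, both squared norms have mean $\sum b_j^2$ and converge to it in probability, hence in $L^1$. ∎

**Lemma 2.** *Put $\rho=s(R)^{-1/2}$.*

*(a) If $\zeta\sim\mathcal N(0,I_n)$ and $\mathcal C$ is a fixed set of at most $2^{nR+o(n)}$ unit vectors, then $\max_{e\in\mathcal C}|\langle e,\zeta\rangle|\le\rho+o_P(1)$.*

*(b) If $(u,y)$ is independent of the codebook and $\|y\|=O_P(1)$, then $\langle\mathcal Q_R(u),y\rangle=\rho\langle\hat u,y\rangle+o_P(1)$.*

*Proof.* For $0<t<1$, the cap $\{v:\langle e,v\rangle\ge t\}$ of the unit sphere has measure $(1-t^2)^{n/2+o(n)}$. Also $(1-\rho^2)^{n/2}=2^{-nR}$. A union bound and $\|\zeta\|\to1$ prove (a).

The same estimate and the independence of the codewords give $\langle\mathcal Q_R(u),\hat u\rangle\to\rho$. By rotational symmetry, the component of $\mathcal Q_R(u)$ orthogonal to $\hat u$ has a uniform direction in that hyperplane, so its inner product with $y$ is $o_P(1)$. This proves (b). ∎

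We use the following notation below. Write $s=(1,s_1,\dots,s_L)$ and $z^\nu=\prod_{\ell=0}^Lz_\ell^{\nu_\ell}$, so that $\Lambda=s^\nu$. Operations on such vectors are coordinatewise. Let $\mathbb E_k[\cdot]=\mathbb E[\,\cdot\,;\mathcal E_k]$, where $\mathcal E_k$ is the event that no branching has more than $k$ children. Then

$$G_0(z)=z_0,\qquad G_\ell(z)=\beta_\ell^2G_{\ell-1}(z)+K^k_\ell\big(z_\ell G_{\ell-1}(z)\big) \tag{3}$$

satisfies $G_L(z)=\mathbb E_kz^\nu$.

## B UPPER BOUNDS

**Proposition 1.** *Let $x,x'$ be jointly Gaussian standard inputs with cross-covariance $cI_n$, $c\in[-1,1]$. Run Algorithm 1 with parameters $z,z'$ and independent seeds, and suppose $w_L<\infty$ in both runs. Then, in $L^1$,*

$$\begin{aligned}\|Y^z(x)\|^2&\to w_L=\mathbb E_k\big[s(C)^{N_{\rm br}}\Lambda z^{2\nu}\big],&\quad\langle f(x),f(x')\rangle&\to\mathbb Ec^Z,\\ \langle Y^z(x),Y^{z'}(x')\rangle&\to\mathbb E_k[c^Zz^\nu z'^\nu],&\quad\langle Y^z(x),f(x')\rangle&\to\mathbb E_k[c^Zz^\nu].\end{aligned}$$

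*Proof.* We induct on the block. Suppose $\|y_{\ell-1}\|^2\to w_{\ell-1}$. By Lemma 1, $\|F_\ell[\psi](u)\|^2\to\kappa/s(C)$. Lemma 2(b) therefore permits two substitutions, in any inner product with a vector independent of the codebook concerned:

$$\sqrt{s_\ell w_{\ell-1}}\;u\ \text{ by }\ y_{\ell-1},\qquad \sqrt\kappa\,u'\ \text{ by }\ F_\ell[\psi](u).$$

By Lemma 1, cross terms between skip paths and branches vanish. Hence $\|y_\ell\|^2\to w_\ell$.

If $\langle y_{\ell-1},h_{\ell-1}(x')\rangle\to o$, then $\langle u,\hat h_{\ell-1}(x')\rangle\to o/\sqrt{s_\ell w_{\ell-1}}$. Lemma 1 gives the next overlap $\beta_\ell^2o+K_\ell^k(z_\ell o)$. Likewise, an overlap $o$ between the two runs becomes $\beta_\ell^2o+K^k_\ell(z_\ell z_\ell'o)$, and one between the two exact networks becomes $\beta_\ell^2o+K_\ell(o)$.

These are instances of (3). The recursion for $w_\ell$ has one additional factor $s(C)$ per branching. All squared norms are uniformly integrable, so convergence holds in $L^1$. ∎

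**Upper bounds in Theorem 1 and Theorem 2(b).** The squared bias equals the expected inner product of the errors of two independent runs on the same input. For $z\equiv1$, Proposition 1 gives

$$\mu^2=1-P(\mathcal E_k),\qquad r^2=\mathbb E_k[s(C)^{N_{\rm br}}\Lambda]-2P(\mathcal E_k)+1.$$

For finite $k$ the expectation is a finite sum. Letting $C\to\infty$ and then $k\to\infty$ gives $\mu\to0$ and $r^2\to\mathbb E\Lambda-1$. If $\mathbb E\Lambda^{1+\delta}<\infty$, take $k=\infty$ directly. Then $\mu=0$, and dominated convergence applies as $C\to\infty$ because $N_{\rm br}\le N+1$.

With $z=1/s$ and $k=\infty$, the same computation gives $r^2\to1-\mathbb E\Lambda^{-1}=\underline D_1$.

For any scheme, each off-diagonal term of $D_T$ is an inner product of two biases. Thus

$$D_T\le\mu^2+r^2/T, \tag{4}$$

which yields $D_T^*\le(\mathbb E\Lambda-1)/T$.

**Equality for one block.** Run Algorithm 1 with $z_0=1$, but use

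$$\psi=\sum_ja_{1j}\lambda_js_1^{j/2}\mathrm{He}_j,\qquad\lambda_j=\frac{T\Gamma_j}{T\Gamma_j+s_1^j-1},\qquad \kappa=s(C)\sum_ja_{1j}^2\lambda_j^2s_1^j.$$

The numbers $\lambda_js_1^{j/2}$ are bounded, so $\kappa<\infty$. The computation of Proposition 1 gives, as $C\to\infty$,

$$D_T\to\sum_ja_{1j}^2\Big[\Gamma_j(1-\lambda_j)^2+\frac{(s_1^j-1)\lambda_j^2}T\Big]=\underline D_T.$$

**Upper bound in Theorem 2(c).** Let $J=\lceil(\ln T)/10\rceil$ and $t_i=\frac12+\frac i{2J}$ for $1\le i\le J$. Let $\pi_i$ be the Lagrange weights that extrapolate from these nodes to $0$. They sum to one, and

$$1\le A:=\sum_i|\pi_i|\le\sum_i\frac{(2J)^{J-1}}{(i-1)!(J-i)!}=\frac{(4J)^{J-1}}{(J-1)!}\le(4e)^{J-1}\le T^{1/4}.$$

The seed selects $i$ with probability $|\pi_i|/A$. The scheme outputs $A\,\mathrm{sign}(\pi_i)Y^z$, with $z=s^{-t_i}$ and $k=\infty$. Choose $C$ so that $s(C)\le4$ and $s(C)^J\le\min_{\ell\ge1} s_\ell$. Then $w_L=\mathbb E[s(C)^{N_{\rm br}}\Lambda^{1-2t_i}]\le4$, so $r\le2A+1\le3A$. With $\lambda=\sum_i\pi_i\Lambda^{-t_i}$, Proposition 1 gives

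$$D_T\le\mathbb E[\Gamma_Z(1-\lambda)^2]+9T^{-1/2}.$$

The derivatives of $t\mapsto\Lambda^{-t}$ alternate in sign. Hence every term of its Newton interpolation formula at $0$ is nonnegative, as is the remainder. It follows that

$$0\le1-\lambda\le\min\{1,(\ln\Lambda)^J/J!\}.$$

On $\Lambda\le T^{1/64}$, this gives $(1-\lambda)^2\le(10e/64)^{2J}\le T^{-1/6}$, which proves the upper bound.

For $\Lambda>T\ge2$ we have $T/(\Lambda-1)\le2\le2/\Gamma_Z$, which gives the first inequality of (c). Finally, $\ln s(R+3)\le\frac1{64}\ln s(R)$ by convexity, which gives the claim about three more bits.

## C LOWER BOUNDS

### C.1 THREE LEMMAS

The first lemma turns a bound on what a message reveals into a bound on the overlap of replicas.

**Lemma 3.** *Let $X,\tilde X$ be random vectors with $\|\tilde X\|\le A+o_P(1)$, and let $M$ be discrete. Suppose that, for every sequence of unit-vector functions $e(M)$,*

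$$|\langle X,e(M)\rangle|\le a+o_P(1),\qquad|\langle\tilde X,e(M)\rangle|\le b+o_P(1).$$

*If $\tilde X'$ is drawn from the law of $\tilde X$ given $M$, conditionally independently of $X$, then $|\langle X,\tilde X'\rangle|\le ab+o_P(1)$.*

*Proof.* Choosing a nearly worst direction for each value of $M$ shows that $\mathbb E\sup_eP(|\langle X,e\rangle|>a+\varepsilon\mid M)\to0$. The hypothesis therefore extends to random directions that are conditionally independent of $X$ given $M$. The same holds for $\tilde X$.

Let $\Sigma_j$ be the sum of $j$ conditionally independent copies $\tilde X_1,\dots,\tilde X_j$. Then

$$\|\Sigma_{j+1}\|^2\le\|\Sigma_j\|^2+2b\|\Sigma_j\|+A^2+o_P(1).$$

By induction, $\|\Sigma_j\|\le bj+A\sqrt j+o_P(1)$. For fixed $J$, this gives

$$\langle X,\Sigma_J\rangle/J\le a(b+A/\sqrt J)+o_P(1).$$

Suppose $P(\langle X,\tilde X'\rangle>ab+\varepsilon)\ge p>0$ along a subsequence. By Jensen's inequality, all $J$ copies have overlap above $ab+\varepsilon$ with probability at least $p^J$. This contradicts the last display once $aA/\sqrt J<\varepsilon$. Apply the same argument to $-X$. ∎

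The second lemma shows that the replica overlap bounds the energy in any subspace of fixed dimension.

**Lemma 4.** *Let $\xi,\xi'$ be conditionally i.i.d. given a $\sigma$-field $\mathcal G$, with $\|\xi\|^2$ uniformly integrable. Suppose $\langle\xi,\xi'\rangle\le\kappa+o_P(1)$ for a constant $\kappa\ge0$. If $\Pi$ is a $\mathcal G$-measurable orthogonal projection of fixed rank, then $\|\Pi\xi\|^2\le\kappa+o_P(1)$.*

*Proof.* Take a $\mathcal G$-measurable unit vector $e$ and $t>\sqrt\kappa$. Let $I,I'$ be the indicators of $\langle e,\xi\rangle>t$ and $\langle e,\xi'\rangle>t$, and put $p=\mathbb E[I\mid\mathcal G]$. Then

$$t^2p^2\le\big\|\mathbb E[I\xi\mid\mathcal G]\big\|^2=\mathbb E[II'\langle\xi,\xi'\rangle\mid\mathcal G]\le\kappa p^2+\mathbb E[(\langle\xi,\xi'\rangle-\kappa)_+\mid\mathcal G].$$

The last term tends to zero in $L^1$, so $\mathbb Ep^2\to0$. Apply this to each point of an arbitrarily fine net of the unit sphere in the range of $\Pi$. The size of the net does not depend on $n$. ∎

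The third lemma shows that a reply cannot convey the action of $V$ on the rest of $\xi$.

**Lemma 5.** *Let $\Pi$ project onto the top $d$ eigenvectors of $\mathbb E[\xi\xi^\top\mid\mathcal G]$, and put $\eta=\xi-\Pi\xi$. Let $(u_i)_{i\le2^{nC}}$ be random unit vectors. Let $V$ have independent $\mathcal N(0,1/m)$ entries, independent of $(\mathcal G,\xi,(u_i))$. For any $(\mathcal G,V)$-measurable index $S$,*

$$\mathbb E|\langle u_S,V\eta\rangle|\le\big(\mathbb E\|\xi\|^2\big)^{1/2}\Big(n^{-1/2}+\sqrt{2C/d}\Big).$$

*Proof.* Condition on $\mathcal G$ throughout, and put $\tau=\mathbb E\|\xi\|^2$. The matrix $\mathbb E\,\eta\eta^\top/m$ has operator norm at most $\tau/d$. Write $V=\tilde V/\sqrt m$ and

$$\Psi_i(\tilde V)=\mathbb E\big[\,|\langle u_i,V\eta\rangle|\ \big|\ \tilde V\big].$$

Given $u_i$ and $\eta$, the inner product is centered Gaussian with variance $\|\eta\|^2/n$. Hence $\mathbb E\Psi_i\le\sqrt{\tau/n}$. For any fixed matrix $\Delta$,

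$$|\Psi_i(\tilde V+\Delta)-\Psi_i(\tilde V)|\le\Big(\frac{\mathbb E|\Delta\eta|_2^2}{nm}\Big)^{1/2}\le\sqrt{\frac\tau{dn}}\,\|\Delta\|_{\rm F}.$$

By Gaussian concentration, $\Psi_i-\mathbb E\Psi_i$ is sub-Gaussian with variance proxy $\tau/(dn)$. Therefore

$$\mathbb E|\langle u_S,V\eta\rangle|=\mathbb E\Psi_S\le\mathbb E\max_i\Psi_i\le\sqrt{\tau/n}+\sqrt{2C\tau/d}.$$

Now average over $\mathcal G$. ∎

### C.2 TEST NETWORKS

Fix a finite cutoff $k$. For $z\in(0,\infty)^{L+1}$, define an unquantized network with the same weights as $f$:

$$g_0^z=z_0x,\qquad g^z_\ell=\beta_\ell g^z_{\ell-1}+F_\ell[\psi^z_\ell](g^z_{\ell-1}),\qquad\psi_\ell^z=\varphi_\ell^{[z_\ell\sqrt{G_{\ell-1}(z^2)}]}.$$

Lemma 1 and induction give $\|g^z_\ell\|^2\to G_\ell(z^2)$. For inputs of correlation $c$, they also give the $L^1$ limits

$$\langle g_L^z(x),g_L^{z'}(x')\rangle\to\mathbb E_k[c^Zz^\nu z'^\nu],\qquad\langle g_L^z(x),f(x')\rangle\to\mathbb E_k[c^Zz^\nu]. \tag{5}$$

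For a finite set $\mathcal Z$ of such vectors and $b\in\mathbb R^{\mathcal Z}$, put

$$g_\ell^b=\sum_zb_zg_\ell^z,\qquad q_\ell(b)=\sum_{z,z'}b_zb_{z'}G_\ell(zz'/s).$$

Since $G_\ell$ has nonnegative coefficients, $q_\ell$ is positive semidefinite.

**Proposition 2.** *Consider a deterministic scheme and any sequence of unit vectors $u=u(x,S_1,\dots,S_L)$. For all $\ell$ and $b$,*

$$|\langle u,g^b_\ell\rangle|\le\sqrt{q_\ell(b)}+o_P(1).$$

*If $u$ takes at most $2^{nR+o(n)}$ values, the bound improves to $\sqrt{q_\ell(b)/s(R)}+o_P(1)$.*

*Proof.* For $\ell=0$, the vector $g^b_0$ equals $\pm\sqrt{q_0(b)}\,x$, so the claims follow from $\|x\|\to1$ and Lemma 2(a). Assume them, for all coefficient vectors, at every level below $\ell$. Fix $b$. For $1\le j\le\ell$, put

$$\xi_j=\sum_zb_z\psi_j^z(W_j\hat g^z_{j-1}),\qquad\text{so that}\qquad g_j^b=\beta_jg^b_{j-1}+V_j\xi_j.$$

*Step 1: replica overlap of $\xi_j$.* The message $M_j$ is a function of $\omega=(x,\theta_1,\dots,\theta_{j-1})$. Draw a conditionally independent copy $\omega'$ given $M_j$, independently of $\theta_j,\dots,\theta_L$. Define

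$$O_{zz'}=\langle g_{j-1}^z(\omega),g_{j-1}^{z'}(\omega')\rangle,\qquad Q_{zz'}=G_{j-1}(zz'/s)/s_j.$$

Any unit vector $e(M_j)$ takes at most $2^{nR_j+o(n)}$ values. The induction hypothesis and Lemma 3 give, for all $b',b''$,

$$|b'^\top Ob''|\le(b'^\top Qb')^{1/2}(b''^\top Qb'')^{1/2}+o_P(1).$$

The matrices $O$ are tight. Any subsequential limit in law satisfies these inequalities without the error term, almost surely for all rational $b',b''$, and hence for all $b',b''$. For such a limit,

$$\begin{pmatrix}Q&O\\O^\top&Q\end{pmatrix}\succeq0.$$

Multiply each entry with indices $(z,z')$ by $z_jz_j'$ and apply $K_j^k$ entrywise. By the Schur product theorem, the result is positive semidefinite. Testing it against $(b,-b)$ gives

$$\sum_{z,z'}b_zb_{z'}K^k_j(z_jz_j'O_{zz'})\le\sum_{z,z'}b_zb_{z'}K^k_j(z_jz_j'Q_{zz'})=:\kappa_j.$$

Let $\xi_j'$ be $\xi_j$ evaluated at $\omega'$, with the same $W_j$. By Lemma 1, $\langle\xi_j,\xi_j'\rangle$ differs by $o_P(1)$ from the left side evaluated at the finite-width matrix $O$. Hence $\langle\xi_j,\xi'_j\rangle\le\kappa_j+o_P(1)$. Also $\kappa_j\ge0$, and (3) gives

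$$q_j(b)=\beta_j^2q_{j-1}(b)+\kappa_j. \tag{6}$$

*Step 2: splitting $\xi_j$.* Given $\mathcal G_j=\sigma(M_j,W_j)$, the vectors $\xi_j,\xi_j'$ are i.i.d. Fix $d$ and write $\xi_j=\Pi_j\xi_j+\eta_j$ as in Lemma 5. Lemma 4 gives

$$\|\Pi_j\xi_j\|^2\le\kappa_j+o_P(1). \tag{7}$$

The vector $u$ depends on $V_j$ only through $S_j$. Indeed, let $u_i$ be the vector obtained by forcing reply $j$ to equal $i$ and continuing the scheme. Then $u_i$ is a function of $(\omega,\theta_{j+1},\dots,\theta_L)$, and $u=u_{S_j}$. Since $S_j$ is $(\mathcal G_j,V_j)$-measurable, Lemma 5 gives

$$\limsup_n\mathbb E|\langle u,V_j\eta_j\rangle|=O(d^{-1/2}). \tag{8}$$

*Step 3: the Gaussian part.* Let $\zeta_0=x$, and let $\zeta_j$ be $V_j$ applied to the normalization of $\Pi_j\xi_j$. Given $(x,\theta_1,\dots,\theta_{j-1},W_j)$, the vector $\zeta_j$ is standard Gaussian. Thus $\zeta_0,\dots,\zeta_\ell$ are independent standard Gaussian vectors. Unrolling the skip connections gives

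$$g_\ell^b=\sum_{j=0}^\ell\gamma_j\zeta_j+\sum_{j=1}^\ell\Big(\prod_{i=j+1}^\ell\beta_i\Big)V_j\eta_j,$$

where, by (6) and (7), the random coefficients satisfy $|\gamma|_2^2\le q_\ell(b)+o_P(1)$.

For a fixed Euclidean unit vector $\gamma\in\mathbb R^{\ell+1}$, the sum $\sum_j\gamma_j\zeta_j$ is standard Gaussian. Its overlap with $u$ is at most $1+o_P(1)$ in absolute value. If $u$ has at most $2^{nR+o(n)}$ values, Lemma 2(a) improves this to $s(R)^{-1/2}+o_P(1)$. A finite net makes both bounds uniform in $\gamma$, so they apply to the random coefficients too. Combine this with (8) and let $d\to\infty$. ∎

### C.3 PROOF OF THEOREM 2(a)

For random vectors write $(F,F')=\mathbb E\langle F,F'\rangle$. Let $B=\mathbb E[Y\mid x,\theta]-f(x)$ be the bias. Let $P_c$ be the Ornstein–Uhlenbeck operator with correlation $c$, acting on $x$. It is self-adjoint, and $P_cP_{c'}=P_{cc'}$. At width $n$, the accumulated error equals

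$$\frac1T\,\mathbb E\|Y-f\|^2+\frac1{T^2}\sum_{t\ne t'}(B,P_{c(t/T,t'/T)}B). \tag{9}$$

Every term is nonnegative, since $(B,P_cB)=\mathbb E\|P_{\sqrt c}B\|^2$. We may therefore assume $r<\infty$.

Let $p_\nu$ be the law of $(\nu_0,\dots,\nu_L)$, and fix a finite set $\mathcal F$ in its support. Take $k$ at least as large as every entry of every $\nu\in\mathcal F$, so that these outcomes lie in $\mathcal E_k$. Only finitely many values of $\nu$ occur on $\mathcal E_k$, and their monomials are linearly independent on $(0,\infty)^{L+1}$. So there is a finite $\mathcal Z$ such that $\nu\mapsto\sum_zb_zz^\nu$ can equal any prescribed function on those values.

For $\nu\in\mathcal F$, let $H_\nu=g_L^b$, with $b$ chosen to give the indicator of $\nu$. By (5),

$$(H_\nu,P_cH_{\nu'})\to\mathbf 1_{\nu=\nu'}\,p_\nu c^{\nu_0},\qquad(H_\nu,f)\to p_\nu. \tag{10}$$

Pass to a subsequence on which the terms of (9) converge, $\mathbb E\|Y\|^2\to y$, and $(Y,H_\nu)\to p_\nu\lambda_\nu$ for every $\nu\in\mathcal F$. The sums below run over $\mathcal F$.

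*Second moment.* Put $g=\sum s^\nu\lambda_\nu H_\nu$ and $\Theta=\sum p_\nu s^\nu\lambda_\nu^2$. Then $(Y,g)\to\Theta$. Moreover $g=g^b_L$ for some $b$, with

$$q_L(b)=\mathbb E_k\Big[\Lambda^{-1}\Big(\sum_zb_zz^\nu\Big)^2\Big]=\Theta.$$

Proposition 2 holds for every sequence of deterministic rules with the given message sizes, so it holds uniformly over such rules. We may thus condition on the seed. Uniform integrability of $\|g\|^2$ gives $\limsup\mathbb E\langle\hat Y,g\rangle^2\le\Theta$. By Cauchy–Schwarz, $\Theta\le\sqrt{y\Theta}$. That is,

$$y\ge\sum p_\nu s^\nu\lambda_\nu^2. \tag{11}$$

*Diagonal term.* Put $\epsilon^2=1-\sum p_\nu$. By (10), $\mathbb E\|f-\sum H_\nu\|^2\to\epsilon^2$. Since $\sqrt y\le r+1$, expanding the square and using (11) gives

$$\lim\mathbb E\|Y-f\|^2\ge\sum p_\nu\big[(1-\lambda_\nu)^2+(s^\nu-1)\lambda_\nu^2\big]-2(r+1)\epsilon.$$

*Off-diagonal terms.* Applying (10) at $1$, $c$ and $c^2$ shows that $\mathbb E\|P_cH_\nu-c^{\nu_0}H_\nu\|^2\to0$. Also $(B,H_\nu)\to p_\nu(\lambda_\nu-1)$. Bessel's inequality for $P_{\sqrt c}B$ and the asymptotically orthogonal family $(H_\nu)$ gives

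$$\lim\,(B,P_cB)\ge\sum p_\nu c^{\nu_0}(1-\lambda_\nu)^2.$$

Substituting both bounds into (9),

$$D_T\ge\sum p_\nu\Big[\Gamma_{\nu_0}(1-\lambda_\nu)^2+\frac{s^\nu-1}T\lambda_\nu^2\Big]-\frac{2(r+1)\epsilon}T.$$

The minimum of the bracket over $\lambda_\nu$ is $(1/\Gamma_{\nu_0}+T/(s^\nu-1))^{-1}$. Letting $\mathcal F$ exhaust the support proves $D_T\ge\underline D_T$. ∎

### C.4 THE REMAINING LOWER BOUNDS

For each $j$, $\Gamma_j\to\iint c^j>0$ as $T\to\infty$. Fatou's lemma gives $\liminf T\underline D_T\ge\mathbb E\Lambda-1$, which completes Theorem 2.

The first lower bound of Theorem 1 is the case $T=1$. For the second, take a frozen trajectory. By (4), every scheme with $\mu\le\varepsilon$ has $r^2\ge T(\underline D_T-\varepsilon^2)$. Let $\varepsilon\to0$ and then $T\to\infty$. ∎

## D PROOFS FOR ACTIVATIONS AND DEPTH

In this appendix $s$ denotes the scalar $s(R)$.

**Corollary 1(a).** If every $K_\ell$ has radius greater than one, then (2) is finite for $s$ near one, by continuity. In that case $N$ has an exponential tail, and Theorem 2(c) gives polynomial decay at every rate.

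Conversely, $v_\ell\ge K_\ell(s)$. Since the activations are nonconstant, $v_\ell=\infty$ implies $v_L=\infty$. A kernel of radius one therefore forces $R_c=\infty$.

For complex $y$ and a standard normal $G$, expand $\sqrt{j!}\,\mathrm{He}_j(y)=\mathbb E(y+iG)^j$ and use $\mathbb E|G|^p\le\sqrt{p!}$. This gives $|\mathrm{He}_j(y)|\le e^{|y|\sqrt j}$. Hence a radius greater than one makes the activation almost everywhere equal to an entire function. ReLU, SiLU and tanh are not.

**Corollary 1(b).** Let $\phi_\tau$ be the $\mathcal N(0,\tau)$ density. Then $\mathrm{GELU}''=\phi_1-\phi_1''$. Gaussian integration by parts gives, for $j\ge2$ and $\tau=1+\gamma^2$,

$$a_j\propto\frac{\gamma^j}{\sqrt{j!}}\big(\phi_\tau^{(j-2)}(0)-\phi_\tau^{(j)}(0)\big),\qquad \phi_\tau^{(2i)}(0)=\frac{(-1)^i(2i-1)!!}{\tau^i\sqrt{2\pi\tau}}.$$

Odd coefficients with $j\ge3$ vanish, and even ones satisfy $a_j^2\asymp j^{-1/2}(\gamma^2/\tau)^j$. The radius is thus $1+\gamma^{-2}$, which gives $0<R_c<\infty$. For one block, $s<1+\gamma^{-2}$ is equivalent to $4^R>1+\gamma^2$.

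**Corollary 1(c).** The second derivative of ReLU is a point mass at zero. The same calculation gives $a_j^2\asymp j^{-5/2}$ for even $j\ge2$, and $a_j=0$ for odd $j\ge3$.

We claim that $P(N>J)\asymp J^{-3/2}$. The children of the first particle give the lower bound. For the upper bound, consider $\sum_{i\le I}X_i$, where the $X_i\ge1$ are i.i.d., $I$ is independent of them, and all have tails $O(J^{-3/2})$. The events $I>J/(2\mathbb EX_1)$ and $\max_{i\le I}X_i>J$ have probability $O(J^{-3/2})$. Given $I$, the sum with its terms truncated at $J$ has variance $I\cdot O(J^{1/2})$. Chebyshev's inequality then shows that the sum has tail $O(J^{-3/2})$. Induction on the depth proves the claim.

On a frozen trajectory $\Gamma_Z=1$, so Theorem 2(c) gives the result.

On a smoothly moving trajectory, $\Gamma_j\asymp T^{-1}+(1+j)^{-1/2}$. For a large constant $A$, the event $J<N\le AJ$ has probability of order $J^{-3/2}$, and $Z\le AJ+1$ on it. Hence $\mathbb E[\Gamma_Z;N>J]\gtrsim J^{-2}$.

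Conversely, $N>J$ implies $\nu_\ell>J/L$ for some $\ell\ge1$. Each of these children independently contributes a particle to level $0$ with probability at least some $p>0$. So $P(N>J,\ Z<pJ/(2L))\le Le^{-pJ/(8L)}$, and $\mathbb E[\Gamma_Z;N>J]\lesssim J^{-2}+T^{-1}$. Apply Theorem 2(c) with $J\asymp\log T$. ∎

**Corollary 2(a).** Put $\varepsilon=s-1$, $\delta_\ell=v_\ell-1$, $b=K'(1)>0$ and $b'=K''(1)/2>0$. Then $R=\frac12\log_2(1+1/\varepsilon)$, and (2) gives

$$\chi\delta_\ell+b\varepsilon+b'\delta_\ell^2\ \le\ \delta_{\ell+1}\ \le\ \chi\delta_\ell+b\varepsilon+A(\delta_\ell+\varepsilon)^2.$$

The lower bound always holds, and the upper bound holds while $\delta_\ell+\varepsilon$ is small. Finiteness of $v_L$ requires $\delta_\ell\le\varrho$ for all $\ell<L$.

If $\chi<1$ and $\varepsilon$ is small, induction gives $\delta_\ell\le2b\varepsilon/(1-\chi)$ at every depth.

If $\chi=1$ and $\varepsilon L^2$ is small, induction gives $\delta_\ell\le2b\varepsilon\ell$ for $\ell\le L$. Conversely, suppose $v_L<\infty$. Then $\delta_{\lfloor L/2\rfloor}\ge b\varepsilon\lfloor L/2\rfloor$. From there until level $L-1$, the positive number $1/\delta_\ell$ falls by at least $b'/(1+b'\varrho)$ per level. This forces $\varepsilon=O(L^{-2})$.

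If $\chi>1$, then $\delta_{L-1}\ge b\varepsilon\chi^{L-2}$, so finiteness forces $\varepsilon=O(\chi^{-L})$. Conversely, $y_\ell=\delta_\ell+b\varepsilon/(\chi-1)$ satisfies $y_{\ell+1}\le\chi y_\ell(1+A'y_\ell)$ while it is small. When $\varepsilon\chi^L$ is small, induction and a geometric sum give $y_\ell\le2y_0\chi^\ell$ for $\ell\le L$.

With the kernel $K/L$, the upper bound becomes $\delta_{\ell+1}\le\delta_\ell+A(\delta_\ell+\varepsilon)/L$. For small $\varepsilon$, this gives $\delta_L\le e^A\varepsilon$.

**Corollary 2(b).** The variable $Z$ is generation $L$ of a Galton–Watson process with mean $\chi>1$ and finite variance. Thus $\mathbb EZ=\chi^L$ and $\mathbb EZ^2=O(\chi^{2L})$. Also $\mathbb EN=b\sum_{\ell<L}\chi^\ell=O(\chi^L)$.

The Paley–Zygmund inequality and $N\ge Z-1$ give a constant $a>0$ with $P(N\ge a\chi^L)\ge a$ for all large $L$. After decreasing $a$, this holds for every $L$.

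Since $\ln s\ge4^{-R}$, Theorem 2(a) gives

$$D_T^*\ge\tfrac12P(\Lambda\ge T+1)\ge\tfrac12P\big(N\ge4^R\ln(T+1)\big).$$

For $\delta<a/2$, achieving $D_T^*\le\delta$ therefore requires $4^R\ln(T+1)>a\chi^L$.

Conversely, take $R\ge1$, so that $\ln s\le2\cdot4^{-R}$. Theorem 2(c) and Markov's inequality give

$$D_T^*\le\frac{128\cdot4^{-R}\,\mathbb EN}{\ln T}+10T^{-1/6}.$$

This proves the matching bound when $10T^{-1/6}\le\delta/2$. For the remaining, bounded values of $T$, use $D_T^*\le D_1^*=\mathbb E(1-s^{-N})\le4^{-R}\,\mathbb EN$. ∎

## E CONVERGENCE OF THE DIFFUSION PROCESS

We prove Theorem 3. Use Algorithm 1 with $z\equiv1$ and $k=\infty$. Choose $C$ so large that $\sigma_0^2=w_L-1$ is at most $\sigma^2$; note that $\sigma_0>0$.

Let $\mathsf F$ be an $\mathbb R^d$-valued centered Gaussian field on the unit sphere of $\mathbb R^{d+2}$, with independent coordinates of covariance $\mathbb E(e\cdot e')^Z$. Let $\zeta_t\sim\mathcal N(0,I_d)$ be independent of each other and of $\mathsf F$. We claim that the limiting trajectories satisfy

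$$X_{t+1}=X_t+\tfrac1T\mathsf F(e(X_t,\tfrac tT)),\qquad X^q_{t+1}=X^q_t+\tfrac1T\big(\mathsf F(e(X^q_t,\tfrac tT))+\sigma_0\zeta_t\big). \tag{12}$$

Fix candidate values for the $2T$ increments. They determine the $2T$ evaluation points. By Proposition 1, the Gram matrix of the corresponding vectors $f$ and $Y$ converges in probability to the covariance of one coordinate of the driving terms in (12).

This covariance is nonsingular. Indeed, the points $e(X_t,t/T)$ are distinct and not antipodal, so high entrywise powers of their Gram matrix approach the identity. Arbitrarily high powers have positive weight, because some activation is not a polynomial. The other $T$ terms contain independent noise.

Now condition on everything except $V_{\rm out}$. The outputs at fixed points are Gaussian, with the finite-width Gram matrix as the covariance of each coordinate. Each actual evaluation point depends only on earlier outputs. By successive Gaussian conditioning, the joint density of the outputs at the candidate values is this Gaussian density, wherever the Gram matrix is nonsingular. The same description holds for (12).

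The conditional densities $p_n$, set to zero on the singular set, thus converge pointwise in probability to the density $p$ for (12). Dominated convergence gives $\mathbb E\int(p-p_n)_+\to0$, which proves convergence in total variation.

Since $Z\le N+1$ has an exponential moment, the covariance of $\mathsf F$ is analytic. The field therefore has a $C^1$ version, and by Fernique's theorem its Lipschitz constant $\mathsf L$ satisfies $\mathbb Ee^{2\mathsf L}<\infty$. The map $X\mapsto e(X,t)$ is 1-Lipschitz, so the discrete Gronwall inequality gives

$$\max_{t\le T}|X^q_t-X_t|_2\le\frac{\sigma_0e^{\mathsf L}}T\max_{t\le T}\Big|\sum_{i<t}\zeta_i\Big|_2 .$$

Doob's inequality proves the theorem with $A=4d\,\mathbb Ee^{2\mathsf L}$. ∎

## F LIMITATIONS

The theorems concern Gaussian weights and MLP blocks in the limit of large width. They constrain any block-local method intended to work for all weights, but do not predict the error of a particular trained model. Attention, and calibration that shares information between blocks, are outside the model. The optimal schemes use exponentially large codebooks and exact arithmetic inside each block, so they establish limits and are not practical algorithms.

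The multi-step lower bounds concern errors along a reference trajectory. They exclude error feedback between steps and rules that vary with the step. For the closed-loop sampler we prove only the upper bound of Theorem 3. For finite $T>1$ and $L>1$, the exact value of $D_T^*$ remains open.

Finally, an infinite de-biasing cost does not imply a large error at a given $T$. By Theorem 2(c), the slowly decaying error comes from trees whose size is at least of order $4^R\ln T$. These are rare in shallow networks at eight bits. They matter at low precision and in deep chaotic networks.
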